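\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\score}{\operatorname{score}}

\title{\bf Repeated Favorite-Candidate Voting:\\ The Distortion of Eliminating One Candidate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what happens when a single-loser election is repeated. Voters and candidates lie in a metric space, and the candidates' locations are public. In each round every voter names a nearest surviving candidate, with ties resolved in the worst way, and a mechanism that sees only this round eliminates one candidate. The social cost of the survivors is compared with that of the best committee of the same size among all the original candidates.

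We show that the best distortion a deterministic mechanism can maintain throughout $\ell$ rounds is $\Theta(\log \ell)$. The upper bound is attained by the {\sc Min-Projection-Distance} mechanism of Chen, Li and Wang, in every metric space and for every committee size. Randomization does not restore a constant: a mechanism with distortion $\alpha$ in one round has distortion $\Omega(\sqrt{(\log\ell)/\alpha})$ within $\ell$ rounds.
\end{abstract}

\section{Introduction}

In the spatial model of social choice, voters and candidates are points of a metric space, and a voter's cost for a committee is her distance to its nearest member. A mechanism sees ballots rather than distances, and its \emph{distortion} is the largest factor by which its social cost can exceed the optimum. A \emph{single-candidate vote} (scv) mechanism uses a particularly short ballot, on which each voter names only her favorite.

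Chen, Li and Wang \cite{CLW} study scv mechanisms that know the candidates' locations and eliminate exactly one of $m$ candidates. They show that the optimal distortion is $3$ for deterministic mechanisms and $3-2/m$ for randomized ones. One of their motivating examples is the talent show that sends one contestant home at a time.

Such a show holds many single-loser elections in a row. The supporters of each loser vote for someone else in the next round, and the old ballots are discarded. The one-round guarantee compares each decision with the best decision still available. It does not compare the survivors with a committee whose members have already left. We therefore ask: \emph{how much is lost by repeating a single-loser election, and which mechanism should be repeated?}

\vspace{2mm}\noindent\textbf{Our Contributions.}

Let $\Dist_\ell(f)$ be the worst distortion of the survivors after at most $\ell$ rounds of a mechanism $f$. The mechanism knows neither the earlier rounds nor when the process will stop. Voters are sincere, and a voter with several nearest survivors may name any of them in each round.

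In Section~\ref{sec:det} we prove that every deterministic scv mechanism has $\Dist_\ell(f)=\Omega(\log\ell)$. For anonymous mechanisms, this holds even if every voter always has a unique favorite. In Section~\ref{sec:rand} we prove that a randomized mechanism with one-round distortion $\alpha$ has $\Dist_\ell(f)=\Omega(\sqrt{(\log\ell)/\alpha})$. This second construction relies on ties.

Section~\ref{sec:proj} contains the main result: {\sc Min-Projection-Distance} \cite{CLW} has $\Dist_\ell=O(\log\ell)$. A single run thus produces, for every $k<m$, a committee of size $k$ within a factor $O(\log(m-k+1))$ of the optimum. Table~\ref{tab} collects the bounds. The deterministic ones match up to a constant, which we have not optimized, while a gap remains for randomized mechanisms.

\begin{table}[htbp]
\centering
\caption{Lower bounds (LB) and upper bounds (UB) for the social cost, with $\alpha=\Dist_1(f)$}\label{tab}
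\medskip
\begin{tabular}{|c|c|c|}
\hline
Rounds & Deterministic & Randomized\\
\hline
One \cite{CLW} & $3$ & $3-2/m$\\
\hline
Up to $\ell\ge2$ & LB: $\Omega(\log\ell)$ (Prop.~\ref{prop:det}) & LB: $\Omega(\sqrt{(\log\ell)/\alpha})$ (Prop.~\ref{prop:rand})\\
 & UB: $O(\log\ell)$ (Thm.~\ref{thm:main}) & UB: $O(\log\ell)$ (Thm.~\ref{thm:main})\\
\hline
\end{tabular}
\end{table}

In Section~\ref{sec:con} we note that keeping the first-round ballots would give a constant. The logarithm is therefore the price of forgetting them.

\vspace{2mm}\noindent\textbf{Related Work.}

Distortion is due to Procaccia and Rosenschein \cite{PR}, its metric version to Anshelevich \emph{et al.} \cite{ABP}, and the term scv to Feldman \emph{et al.} \cite{FFG}. When the committee size $k$ is given in advance, one scv election with known locations achieves distortion $3$ \cite{CLW}. Auricchio \emph{et al.} \cite{ARWZ} study strategy-proof mechanisms for that problem. Without the locations, even full rankings give unbounded distortion for $k\ge3$ \cite{CSV}.

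Two elimination procedures are closest to our setting. The first is STV, which repeatedly removes the candidate with the fewest votes and ignores locations. Skowron and Elkind \cite{SE} bound the distortion of its final winner between $\Omega(\sqrt{\log m})$ and $O(\log m)$. The second is the reverse greedy algorithm for $k$-median, whose ratio on $m$ points Chrobak, Kenyon and Young \cite{CKY} place between $\Omega(\log m/\log\log m)$ and $O(\log m)$. Reverse greedy knows the true cost of every removal. An scv mechanism knows only an estimate that deteriorates over time, and a direct adaptation of their argument gives only $O(\ell^2)$ (Lemma~\ref{lem:basic}).

Our lower bounds borrow from these works the idea of layers of candidates that lead away from the voters. Spreading the votes evenly over the survivors, as we do within each group in Proposition~\ref{prop:det}, is suggested at the end of \cite{CKY}. Those papers each analyze one procedure, whereas our constructions must defeat every mechanism. With full information, nested committees of constant ratio exist \cite{MP,CKNY}.

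\section{Model}

Let $\Omega$ be a metric space with metric $d$, and write $d(x,Y)=\min_{y\in Y}d(x,y)$. Each voter $i\in N=\{1,\dots,n\}$ has a private location $x_i\in\Omega$. The candidates form a set $M$ of $m$ distinct points. The \emph{social cost} of $Y\subseteq M$ is $SC(Y)=\sum_{i\in N}d(x_i,Y)$, and $\OPT_k$ is its minimum over the $k$-element subsets of $M$.

An \emph{election} $(\Omega,R,\mathbf a)$ consists of a set $R$ of at least two candidates and a vote $a_i\in R$ from each voter. As in \cite{CLW}, an scv \emph{mechanism} $f$ maps each election to a possibly random \emph{loser} in $R$. It is \emph{anonymous} if it depends on $\mathbf a$ only through the vote counts.

\vspace{2mm}\textbf{Repetition.} Start with $R_m=M$. When the set of survivors is $R_j$, each voter votes for a nearest member of $R_j$, and removing the loser chosen by $f$ gives $R_{j-1}$. A voter's choice among equally near survivors is arbitrary and may depend on the earlier rounds. We define
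\[
\Dist_\ell(f)=\sup\frac{\mathbf E[SC(R_k)]}{\OPT_k},
\]
where the supremum is over all spaces, locations and choices of the voters, and all $k\ge1$ with $1\le m-k\le\ell$. We read $0/0$ as $1$ and $c/0$ as $\infty$ for $c>0$. Then $\Dist_1(f)$ is the distortion studied in \cite{CLW}.

\vspace{2mm}\textbf{Scores.} In an election on $R$, let $w(y)$ be the number of votes for $y$, let $\delta(y)=d(y,R\setminus\{y\})$, and put
\[
\score(y)=w(y)\delta(y)=\sum_{i\in N}d(a_i,R\setminus\{y\}).
\]
This is the \emph{projection distance} of $R\setminus\{y\}$ in \cite{CLW}. Any election could be a first round in which the voters are located at their votes. Hence, if $\Dist_1(f)\le\alpha$, then in every election
\begin{equation}\label{eq:force}
\mathbf E[\score(\text{loser})]\le\alpha\min_{y\in R}\score(y).
\end{equation}

\section{Repeated Mechanisms for Minimum Social Cost}

We begin with the lower bounds. Because the mechanism knows $\Omega$, the space must not betray the voters' locations. We therefore fix $\Omega$ in both constructions to be the Urysohn space \cite{U}. All we use is that, for every finite $Y\subseteq\Omega$ and every positive function $\varphi$ on $Y$ with
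\begin{equation}\label{eq:ext}
|\varphi(y)-\varphi(z)|\le d(y,z)\le\varphi(y)+\varphi(z)\qquad(y,z\in Y),
\end{equation}
some point of $\Omega$ is at distance $\varphi(y)$ from each $y\in Y$. Thus any finite metric extension of $Y$ can be placed in $\Omega$.

\subsection{Lower Bound for Deterministic Mechanisms}\label{sec:det}

We arrange the candidates in groups, which (\ref{eq:force}) forces the mechanism to eliminate one after another. Once the earlier groups are gone, the members of the current group look alike. We can therefore find out in which order the mechanism removes them, and only then decide that those removed later are farther from the voters.

\begin{proposition}\label{prop:det}
Let $P\ge1$ be an integer, $H=2^P$ and $\ell\ge2^H(4H^2)^P$. Every deterministic scv mechanism $f$ has $\Dist_\ell(f)\ge H/5$. Consequently $\Dist_\ell(f)=\Omega(\log\ell)$, with a constant independent of $f$.
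\end{proposition}

\begin{proof}
We may assume $\Dist_1(f)\le H$. The number $n$ of voters is fixed and sufficiently large in terms of $P$.

\emph{Weights.} There are groups $G_0,\dots,G_P$. The total weight of $G_p$ is $2^{1-2^p}-2^{1-2^{p+1}}$ for $p<P$, and that of $G_P$ is $2^{1-H}$. These sum to $1$. Each member of $G_p$ has weight $\pi_p=2^{1-H}(4H^2)^{p-P}$. The group sizes are then positive integers, $|G_P|=1$, and $m\le1/\pi_0\le\ell$.

Allot the positions $1,\dots,m$ to the groups in order, starting with $G_0$. Let $\Pi_t$ be the total weight of positions $t,\dots,m$, and put $r_t=1-\log_2\Pi_t$, with $\Pi_{m+1}=0$ and $r_{m+1}=\infty$. Then $1=r_1<\dots<r_m=H$, and $r_t\in[2^p,2^{p+1})$ for the positions of $G_p$.

\emph{Candidates.} We choose points $y_1,\dots,y_m$ such that, for $t<s$,
\[
d(y_t,y_s)=\begin{cases}2^{p+1}&\text{if both are in }G_p,\\ r_s&\text{if they are in different groups.}\end{cases}
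\]
These distances lie in $[1,H]$ and satisfy
\begin{equation}\label{eq:range}
\max\{r_t,r_s\}\le d(y_t,y_s)\le r_t+r_s.
\end{equation}
They form a metric. Indeed, let $G_p$ be the last group that a triangle meets. If $G_p$ contains all three vertices, the triangle is equilateral. If it contains two, all sides lie in $[2^p,2^{p+1}]$. If it contains only $y_s$, two sides equal $r_s$ and the third is at most $2r_s$.

We also require the following for every $t<m$.
\begin{quote}
$(*)$ If the survivors are $y_t,\dots,y_m$ and the $n$ votes are drawn independently with probabilities proportional to the weights, then $f$ eliminates $y_t$ with probability at least $1/(2m)$.
\end{quote}
To achieve this, place $y_m$ anywhere and treat the other groups from last to first. Suppose the groups after $G_p$ have been placed and numbered. The distances within $G_p$, and from $G_p$ to later groups, do not depend on how $G_p$ is numbered. So we can place its points first and then number them in increasing order.

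When position $t$ is to be filled, the set of survivors in $(*)$ is already determined: it consists of the unnumbered members of $G_p$ and the later groups. With probability at least $1/2$, every vote count is between $1/2$ and $3/2$ times its mean. In that event the survivors in $G_p$ have scores at most $\frac32Hn\pi_p/\Pi_t$, and all others have scores at least $2H^2n\pi_p/\Pi_t$. By (\ref{eq:force}) the loser is then in $G_p$. Hence some survivor in $G_p$ loses with probability at least $1/(2m)$, and we call it $y_t$.

\emph{Voters.} Each voter independently draws $U>0$ with density $(\ln2)^2u2^{-u}$, and then $V$ uniformly from $[0,U)$. Note that $\mathbf E[U]=2/\ln2<3$. Let $g_s$ be the least point of the grid $V+U\mathbb Z$ that is at least $r_s$. We locate the voter at distance
\[
\varphi(y_s)=\max\{g_s,U+1\}+\tfrac12\cdot\mathbf 1[g_s\ge r_{s+1}]
\]
from $y_s$. We have $\max\{r_s,U+1\}\le\varphi(y_s)\le U+r_s+\frac12$, so (\ref{eq:range}) implies (\ref{eq:ext}).

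Suppose the survivors are $y_t,\dots,y_m$, and let $s\ge t$ satisfy $g_t\in[r_s,r_{s+1})$. Almost surely $y_s$ is the voter's unique favorite. Indeed, $g_t=\dots=g_s$, and among these positions only $s$ avoids the extra $\frac12$. Later positions are at distance at least $g_t+U$, which exceeds $\varphi(y_s)$ whenever $g_t>1$.

Given $U$, the variable $g_t-r_t$ is uniform on $[0,U)$. Its density at $z\ge0$ is therefore $\int_z^\infty(\ln2)^22^{-u}\,du=(\ln 2)2^{-z}$. So the favorite is $y_s$ with probability
\[
2^{r_t-r_s}-2^{r_t-r_{s+1}}=(\Pi_s-\Pi_{s+1})/\Pi_t,
\]
and the sincere votes have exactly the distribution in $(*)$.

\emph{Enforcing the order.} We use concentration in Hamming distance \cite{McD}: if $X$ has $n$ independent coordinates and $A$ is a set of outcomes, then
\[
\mathbf{Pr}[X\in A]\cdot\mathbf{Pr}[d_{\rm Ham}(X,A)\ge z]\le e^{-z^2/(2n)}.
\]
Apply this with $z=n^{2/3}$ to each of the $m-1$ events in $(*)$. For large $n$, there is an outcome of the voters' draws in which the average of $U$ is at most $3$ and, for every $t<m$, changing at most $n^{2/3}$ votes makes $f$ eliminate $y_t$ from $\{y_t,\dots,y_m\}$. Fix this outcome and these changes. Move every voter whose vote is ever changed to a point at distance $H$ from all candidates, where every vote is sincere.

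The mechanism now eliminates $y_1,\dots,y_{m-1}$ in order. The last survivor has $SC(\{y_m\})\ge Hn$, whereas $SC(\{y_1\})\le4.5n+mn^{2/3}H\le5n$. The final assertion follows because $\log_2(2^H(4H^2)^P)=O(H)$.
\end{proof}

If $f$ is anonymous, ties can be avoided altogether. A voter has finitely many possible sequences of favorite positions. For each sequence of positive probability, choose a tie-free draw that produces it and has $U$ at most its conditional mean. The probabilities of the sequences satisfy rational linear equations, which say that in every round the vote shares are proportional to the weights. A nearby positive rational solution gives a finite electorate with exactly these shares and with average $U$ below $3$. Define $y_t$ to be the loser on these exact counts. No voter then has to be moved.

\subsection{Lower Bound for Randomized Mechanisms}\label{sec:rand}

A randomized mechanism can obey (\ref{eq:force}) and still remove a high-scoring candidate now and then. Over many rounds it might clear away the distant candidates early. We prevent this with a small population of indifferent voters, who support whichever layers have suffered most.

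\begin{proposition}\label{prop:rand}
Every randomized scv mechanism $f$ with $\Dist_1(f)=\alpha<\infty$ has $\Dist_\ell(f)=\Omega(\sqrt{(\log\ell)/\alpha})$, with a constant independent of $f$.
\end{proposition}

\begin{proof}
Let $H\ge2$ be an integer and $B=\lceil2H^2e^{32\alpha H}\rceil$. The candidates form layers $Y_0,\dots,Y_H$ with $|Y_v|=B^{4H-3v+1}$. Distinct candidates in $Y_u$ and $Y_v$ are at distance $1+|u-v|$. Since $\log m=O(\alpha H^2)$, it suffices to obtain ratio $H/8$ for the last survivor.

We describe voters by masses. Only finitely many masses occur and all are rational, so scaling gives a finite electorate. The \emph{ordinary} voters have mass $1$. They are distributed as if each had \emph{marked} every member of $Y_v$ independently with probability $q_v=B^{-4(H-v)}$. An ordinary voter is at distance $v+1$ from her marked members of $Y_v$ and $v+2$ from the others. In particular, she always has a nearest survivor in the lowest nonempty layer. The \emph{guards} have mass $1/H$ and are at distance $H+1$ from every candidate. Condition (\ref{eq:ext}) holds for both kinds.

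A member of $Y_0$ has social cost at most $4$, and a member of $Y_H$ has social cost more than $H$. It remains to make the last survivor lie in $Y_H$ with probability at least $1/2$.

We proceed in stages $u=0,\dots,H-1$. At the start of stage $u$, the lowest nonempty layer is $Y_u$, and every $Y_v$ with $v>u$ has at least $n_v=B^{4H-3v-u+1}$ survivors. We first reduce these layers to exactly $n_v$ survivors. To remove a surplus candidate $z$, the ordinary voters vote in $Y_u$ and the guards spread evenly over all survivors except $z$. Then $z$ alone has score zero, and it loses by (\ref{eq:force}).

In the remaining rounds of the stage, let $t$ be the current size of $Y_u$, let $b_v$ be that of $Y_v$, and put $Z=\sum_{v>u}n_v/b_v$. Initially $Z\le H$. The stage \emph{fails} if $Z$ exceeds $B$, after which any sincere votes may be used. It \emph{succeeds} if $t$ reaches $0$ first. While $Z\le B$ we have $b_v\ge n_v/B\ge2$, so success establishes the starting condition of the next stage.

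The guards put mass $n_v/(HZb_v^2)$ on each survivor $z\in Y_v$ with $v>u$. This uses total mass $1/H$ and gives
\begin{equation}\label{eq:guard}
\score(z)\ge\frac{n_v}{HZb_v^2}\ge\frac1{HBn_{u+1}}=\frac{Bq_u}H.
\end{equation}
Fix a survivor $y\in Y_u$, and let the ordinary voters avoid $y$ whenever they have another nearest survivor. If $t\ge2$, then $y$ receives mass $q_u(1-q_u)^{t-1}$. If $t=1$, a voter who has not marked $y$ may choose a marked survivor in $Y_{u+1}$. As $q_{u+1}b_{u+1}\ge B$, the mass on $y$ is then at most
\[
q_u+(1-q_{u+1})^{b_{u+1}}\le q_u+e^{-B}\le2q_u.
\]
Since $\delta(y)\le2$, in both cases $\score(y)\le\beta_t:=4q_u(1-q_u)^{t-1}$. By (\ref{eq:force}), the loser's expected score is at most $\alpha\beta_t$. By (\ref{eq:guard}), the loser is outside $Y_u$ with probability at most $4\alpha H/B\le1/2$.

Consider $\Psi=Z\prod_{i=1}^t(1+8\alpha H\beta_i)$. Removing $z\in Y_v$ with $v>u$ increases $Z$ by $n_v/(b_v(b_v-1))\le2HZ\score(z)$. Removing a member of $Y_u$ multiplies $\Psi$ by $(1+8\alpha H\beta_t)^{-1}$, which is at most $1-4\alpha H\beta_t$ because $8\alpha H\beta_t\le1$. The expected factor by which $\Psi$ changes is thus at most
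\[
1+2H\alpha\beta_t-\tfrac12\cdot4\alpha H\beta_t=1.
\]
Initially $\Psi\le He^{32\alpha H}$, since $\sum_i\beta_i\le4$, and failure implies $\Psi>B$. By Markov's inequality at the end of the stage, failure has probability at most $He^{32\alpha H}/B\le1/(2H)$. With probability at least $1/2$ all $H$ stages succeed, and then only members of $Y_H$ remain.
\end{proof}

\subsection{Projection Mechanism}\label{sec:proj}

We now show that the deterministic mechanism of \cite{CLW} matches Proposition~\ref{prop:det}. The metric space is arbitrary from here on.

\vspace{2mm}\noindent\textbf{Mechanism 1 ({\sc Min-Projection-Distance}).} Eliminate a candidate of smallest score.

\vspace{2mm}
Fix a run of this mechanism. We call the election on $R_j$ \emph{round $j$}, so earlier rounds have larger indices. Let $w_j$ and $\delta_j$ denote $w$ and $\delta$ in that round, let $y_j$ be its loser, and put $\theta_j=w_j(y_j)\delta_j(y_j)$ and $C_j=SC(R_j)$. The first lemma adapts the averaging argument of \cite{CKY}.

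\begin{lemma}\label{lem:basic}
Let $Q\subseteq M$ have size $q\ge1$. For $j>q$,
\begin{equation}\label{eq:step}
0\le C_{j-1}-C_j\le\theta_j\le\frac{2(C_j+SC(Q))}{j-q}.
\end{equation}
Consequently, for $q\le k\le h\le m$,
\begin{equation}\label{eq:poly}
C_k\le\Bigl(\frac{h-q+1}{k-q+1}\Bigr)^2(C_h+SC(Q)).
\end{equation}
\end{lemma}

\begin{proof}
Only the voters of $y_j$ are affected in round $j$, and each loses at most $\delta_j(y_j)$. Let $Q'\subseteq R_j$ consist of a nearest survivor to each member of $Q$. For $y\in R_j\setminus Q'$ we have $\delta_j(y)\le d(y,Q')\le2d(y,Q)$, which is at most $2d(x_i,R_j)+2d(x_i,Q)$ for every voter $i$ of $y$. So these candidates, of which there are at least $j-q$, have total score at most $2(C_j+SC(Q))$. This proves (\ref{eq:step}). Hence $C_j+SC(Q)$ grows in round $j$ by a factor of at most $(j-q+2)/(j-q)$. The product over $k<j\le h$ is $\frac{(h-q+1)(h-q+2)}{(k-q+1)(k-q+2)}$, which gives (\ref{eq:poly}).
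\end{proof}

With $q=k$ and $h=m$, this yields only a quadratic bound, because the cost already incurred inflates the scores. However, (\ref{eq:poly}) loses just a constant if $k-q$ is comparable to $h-k$. We will show that once the cost exceeds a logarithmic multiple of the optimum, many members of the optimal committee can be dropped cheaply. This provides such a smaller set $Q$.

Fix $k<m$ and an optimal committee $O$ of size $k$, whose members we call \emph{centers}. Write $\OPT=\OPT_k$. Assign each voter $i$ to a nearest center $o(i)$, at distance $c_i$. Let $N_o$ be the set of voters assigned to $o$, let $n_o=|N_o|$, and let $\bar c_o$ be the average of their $c_i$. Put $\sigma_o=d(o,O\setminus\{o\})$, which is $\infty$ if $k=1$. Finally, set $K=2^{12}$ and $L=\lceil\log_2(64(m-k))\rceil$.

\begin{lemma}\label{lem:key}
Let $k\le h<m$ and $\theta=\max_{j>h}\theta_j$. Call a center $o$ \emph{cheap} if $n_o\sigma_o\le8K\theta$, and let $D$ be the number of cheap centers. Then
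\[
C_h\le2K(L\cdot\OPT+\theta D).
\]
\end{lemma}

\begin{proof}
We consider only rounds $j>h$. Write $F=C_h$, $F_i=d(x_i,R_h)$ and $\rho_o=d(o,R_h)$. We may assume $F>\OPT$. Since $C_m\le\OPT$, (\ref{eq:step}) with $Q=O$ gives $0<\theta\le4F$.

Call a center \emph{heavy} if $n_o\rho_o>K\theta$, and \emph{isolated} if it is neither heavy nor cheap. An isolated center has $\sigma_o>8\rho_o$. Call voter $i$ \emph{critical} if $o(i)$ is heavy or isolated and
\[
F_i>2^{11}L(c_i+\bar c_{o(i)}).
\]
As $F_i\le c_i+\rho_{o(i)}$, the voters of centers that are cheap but not heavy have total $F_i$ at most $\OPT+K\theta D$. Therefore
\begin{equation}\label{eq:noncrit}
\sum_{i\text{ not critical}}F_i\le(KL+1)\OPT+K\theta D.
\end{equation}

A critical voter $i$ makes a \emph{move} in round $j$ if her cost increases in that round from a value of at most $F_i/2$. The increase is the \emph{length} of the move. In such a round she votes for $y_j$, and
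\begin{equation}\label{eq:deep}
d(y_j,R_h)\ge F_i-d(x_i,y_j)\ge F_i/2.
\end{equation}
Her initial cost is at most $c_i$, so her moves have total length at least $F_i/2-c_i$. We divide all moves into three kinds and show that each kind has total length at most $F/16$. Note that the moves of round $j$ have total length at most $\theta_j$.

\emph{Moves in negligible rounds.} The rounds with $\theta_j\le2^{-L}\theta$ contribute at most $(m-k)2^{-L}\cdot4F\le F/16$.

Each other round belongs to a \emph{level} $p\in\{0,\dots,L-1\}$, defined by $2^{-p-1}\theta<\theta_j\le2^{-p}\theta$. The rounds of a level need not be consecutive. In these rounds, a move of voter $i$ is \emph{short} if its length is at most $F_i/(128L)$, and \emph{long} otherwise.

Fix a nonempty level and let $\tau$ be its earliest round. For a round $j$ of the level, let $z_j$ be a nearest member of $R_{j-1}$ to $y_j$. For $v\in\{y_j,z_j\}$ we have $\delta_\tau(v)\le d(y_j,z_j)=\delta_j(y_j)$ and $w_\tau(v)\delta_\tau(v)\ge\theta_\tau>\theta_j/2$. Hence
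\begin{equation}\label{eq:half}
w_\tau(y_j)\ge w_j(y_j)/2\quad\text{and}\quad w_\tau(z_j)\ge w_j(y_j)/2.
\end{equation}
For $v\in R_\tau$, let $S(v)$ be the set of its voters in round $\tau$. Each $i\in S(v)$ has $d(x_i,v)\le F_i$, and so
\begin{equation}\label{eq:support}
d(v,R_h)\le2F_i\quad\text{and}\quad d(v,o(i))\le F_i+c_i\qquad(i\in S(v)).
\end{equation}

\emph{Short moves.} By (\ref{eq:deep}), (\ref{eq:half}) and (\ref{eq:support}), the sum of $F_i$ over all moves in the level is at most
\[
2\sum_{j\text{ in the level}}w_j(y_j)\,d(y_j,R_h)\le4\sum_{v\in R_\tau}w_\tau(v)\,d(v,R_h)\le8F.
\]
The short moves of all $L$ levels thus have total length at most $L\cdot8F/(128L)=F/16$.

\emph{Long moves.} Put $\mu(v)=\sum_{i\in S(v)}(F_i+c_i)$, and call $v\in R_\tau$ \emph{loaded} if $\mu(v)\ge K\theta/32$. Since $\sum_v\mu(v)\le2F$, at most $64F/(K\theta)$ candidates are loaded. We charge the rounds with long moves to them.

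Suppose $i\in N_o$ makes a long move in round $j$ of the level. Its length exceeds $16(c_i+\bar c_o)$, so
\begin{equation}\label{eq:jump}
d(o,R_{j-1})>d(o,R_j)+16\bar c_o.
\end{equation}
If $i'\in N_o$ votes for $v$ in round $j$ or earlier, then $d(o,v)\le d(o,R_j)+2c_{i'}$. For $v\in R_{j-1}$ this forces $c_{i'}>8\bar c_o$. We obtain the following.
\begin{quote}
$(\dagger)$ In round $j$, and in each earlier round, at most $n_o/8$ voters of $N_o$ vote for members of $R_{j-1}$.
\end{quote}
In particular $w_j(y_j)\ge7n_o/8$. By (\ref{eq:half}), both $S(y_j)$ and $S(z_j)$ have size at least $7n_o/16$.

If $o$ is heavy, then (\ref{eq:deep}) and $\rho_o\le F_i+c_i\le2F_i$ give $d(y_j,R_h)\ge\rho_o/4$. By (\ref{eq:support}), $\mu(y_j)\ge\frac7{16}n_o\cdot\rho_o/8>K\theta/32$, so $y_j$ is loaded.

Now let $o$ be isolated. By (\ref{eq:jump}), $y_j$ is the nearest member of $R_j$ to $o$, so $d(o,y_j)\le\rho_o$. Since $R_h\subseteq R_{j-1}$, we have $d(y_j,z_j)\le2\rho_o$. Thus both $y_j$ and $z_j$ lie in the open ball $B_o$ of radius $\sigma_o/2$ about $o$. By $(\dagger)$, at least $5n_o/16$ members of $S(z_j)$ are assigned to other centers. (So this case cannot occur if $k=1$.) Each of them contributes at least $\sigma_o/2$ to $\mu(z_j)$, by (\ref{eq:support}). Hence $\mu(z_j)\ge5n_o\sigma_o/32>K\theta$, and $z_j$ is loaded. If, moreover, a voter of $N_o$ made a long move in an earlier round $j'$ of this level, then $y_j\in R_{j'-1}$. The same argument, using $(\dagger)$ for $j'$, then shows that $y_j$ is loaded too.

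So a round with a long move either eliminates a loaded candidate, or is the first round of the level with a long move from $N_o$, for some $o$ whose ball $B_o$ contains a loaded candidate. The balls $B_o$ are disjoint. The level therefore has at most $128F/(K\theta)$ rounds with long moves. Over all levels, the long moves have total length at most
\[
\sum_{p\ge0}2^{-p}\theta\cdot\frac{128F}{K\theta}=\frac{256F}K=\frac F{16}.
\]

Adding the three kinds gives $\sum_{i\text{ critical}}(F_i/2-c_i)\le3F/16$. Together with (\ref{eq:noncrit}), this yields $F\le\frac38F+(KL+3)\OPT+K\theta D$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
In every metric space, and however the voters and the mechanism break ties, repeating {\sc Min-Projection-Distance} gives
\[
SC(R_k)\le O(\log(m-k+1))\cdot\OPT_k\qquad\text{for all }1\le k<m,
\]
with an absolute constant. Hence the optimal value of $\Dist_\ell$ over deterministic scv mechanisms is $\Theta(\log\ell)$ for $\ell\ge2$.
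\end{theorem}

\begin{proof}
We may assume $C_k>4KL\cdot\OPT$. Let $h$ be the largest index with $C_h>4KL\cdot\OPT$. Then $k\le h<m$, and (\ref{eq:step}) gives
\[
C_h\le3C_{h+1}+2\,\OPT\le13KL\cdot\OPT.
\]
It remains to show that $C_k=O(C_h)$.

Let $\theta$ and $D$ be as in Lemma~\ref{lem:key}, and put $r=h-k+1$. That lemma gives $\theta D>C_h/(4K)$, while (\ref{eq:step}) gives $\theta\le4C_h/r$. Hence $D>r/(16K)$. In particular some center is cheap, so $k\ge2$.

Properly $2$-color a minimum spanning tree of $O$. The tree joins every center $o$ to a center of the other color at distance $\sigma_o$. One color class contains a set $X$ of $b=\lceil r/(32K)\rceil\le r$ cheap centers. Let $Q=O\setminus X$. Sending the voters of each $o\in X$ to such a neighbor shows that
\[
SC(Q)\le\OPT+8K\theta b\le(32K+1)C_h.
\]
Now (\ref{eq:poly}) with $q=k-b$ gives
\[
C_k\le\Bigl(\frac{r+b}{b+1}\Bigr)^2(32K+2)\,C_h\le(32K+2)^3C_h.
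\]
This proves the upper bound, and Proposition~\ref{prop:det} supplies the lower bound.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

The deterministic mechanism that is optimal for one elimination remains optimal, up to a constant factor, for any number of them. Its distortion grows logarithmically with the number of rounds, and no scv mechanism keeps the distortion bounded, even with randomization.

\paragraph{Extension.} Two relaxations show where the loss comes from. First, suppose the first-round votes $a_i$ are kept. Chrobak \emph{et al.} \cite[Theorem 1]{CKNY} prove that every metric $k$-median instance has nested facility sets $W_1\subseteq W_2\subseteq\cdots$ with $|W_k|\le k$, each costing at most $8$ times the optimum for $k$ facilities. Apply this to clients at the points $a_i$, and eliminate in an order that keeps $W_k\subseteq R_k$. For an optimal committee $O$ of size $k$, we have $d(x_i,a_i)\le d(x_i,O)$ and $d(a_i,O)\le2d(x_i,O)$. Hence, for every $k$,
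\[
SC(R_k)\le\sum_id(x_i,a_i)+8\sum_id(a_i,O)\le17\,\OPT_k.
\]

Second, suppose only the last survivor $y$ matters. Repeat {\sc Max-Projection-Distance} \cite{CLW}, which removes a candidate $z$ maximizing $\sum_id(a_i,z)$. If the best candidate $o$ is ever removed, then the votes of that round satisfy $d(x_i,a_i)\le d(x_i,o)$ and $\sum_id(a_i,y)\le\sum_id(a_i,o)\le2\,\OPT_1$. Hence $SC(\{y\})\le3\,\OPT_1$. So a memoryless mechanism can achieve distortion $3$ after the first round, or after the last. The proofs of Propositions~\ref{prop:det} and~\ref{prop:rand} show that it cannot achieve a constant after both.

\paragraph{Future direction.} For randomized mechanisms with constant one-round distortion, the optimal order lies between $\sqrt{\log\ell}$ and $\log\ell$, and we have not determined it. We also do not know whether Proposition~\ref{prop:rand} holds when favorites are always unique. Finally, all our results assume sincere votes. The behavior of voters who plan several rounds ahead remains to be studied.

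\end{document}
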